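# Suffix Array of a Dynamic String in Parallel Constant Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The suffix array of a string lists its suffixes in lexicographic order. One edit can change almost all of its entries, and a CRCW PRAM with polynomially many processors cannot compute it from scratch in constant time.

We show that it can nevertheless be maintained in constant time. For every $\epsilon>0$, a deterministic common CRCW PRAM algorithm supports insertions, deletions and cut-and-paste on a string of length at most $n$, and returns any requested entry of the suffix array or its inverse. Every operation takes worst-case constant time and $O(n^\epsilon)$ work. The algorithm uses $O(n^{1+\epsilon})$ space and accesses characters only through order comparisons. It also answers longest common extension (LCE) queries, for which Albert recently obtained the same time and work under single-character edits.

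Pattern counting, internal pattern matching and suffix tree navigation follow in constant time. We also prove that, with words of logarithmic size, no deterministic constant-time algorithm achieves work $n^{o(1)}$.

## 1 Introduction

A suffix array query asks for the starting position of the $r$-th smallest suffix of a string. An inverse query asks for the rank of a given suffix. Together with LCE queries, these operations provide a full-text index and simulate the suffix tree.

**Background on Dynamic Suffix Arrays.** Suffix arrays were introduced by Manber and Myers [19]. Since one substitution can reverse the array, dynamic algorithms provide access to its entries instead of storing them. Amir and Boneh obtained sublinear bounds [2, 3]. Kempa and Kociumaka [16] achieved $O(\log^4 n)$ sequential time for suffix array queries, $O(\log^5 n)$ for inverse queries, and $O(\log^{3+o(1)}n)$ for insertions, deletions and cut-and-paste. Their updates and suffix array queries pass through logarithmically many dependent stages.

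**Parallel Constant-Time Algorithms.** Constant-time maintenance is the subject of dynamic complexity theory [21]. Schmidt et al. [22] began the systematic study of the work it requires. Albert [1] showed that LCE queries can be maintained under insertions and deletions in constant time with $O(n^\epsilon)$ work. He asked whether algorithms for suffix arrays and internal pattern matching can run in constant time as well. He also asked about non-integer alphabets and about lower bounds.

Suffix arrays add an obstacle that LCE queries do not have: they require exact counting. In a string from $\{a,c\}^*b$, the rank of the suffix $b$ reveals the number of $a$'s. Even the parity of this number cannot be computed in constant time with polynomially many processors [6].

**Our Contributions.** Our main result is a constant-time dynamic suffix array.

**Theorem 1.** *For every $\epsilon>0$, there is a deterministic algorithm on a common CRCW PRAM that maintains an initially empty string of fixed maximum length $n$, where*

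- *the data structure has size $O(n^{1+\epsilon})$,*
- *the initialization, insertions, deletions and cut-and-paste operations take worst-case constant time on $O(n^\epsilon)$ processors, and*
- *suffix array, inverse suffix array and LCE queries take worst-case constant time on $O(n^\epsilon)$ processors.*

*The alphabet may be any totally ordered set whose elements occupy $O(1)$ words and can be compared in constant time.*

*More generally, there is a constant $c$ such that, for $\log^c n\le W\le n$, all operations run in time $O((\log n/\log W)^c)$ on $W$ processors with space $O(nW)$.*

We know of no earlier constant-time algorithm for this problem, even with polynomial work. Theorem 1 matches the time and work of [1] for a stronger set of operations, but uses more than its $O(n\log n\log^* n)$ space.

A complementary bound shows that polynomial work is necessary.

**Theorem 2.** *Suppose that a deterministic algorithm with $O(\log n)$-bit words and addresses uses work at most $W$ per operation and at most $t\ge1$ steps per query.*

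1. *If it supports suffix array queries under substitutions over the alphabet $[1,n]$, or LCE queries on binary strings under insertions and deletions, then $W=\Omega\big(n^{4^{-t}}/(4^t\log n)\big)$.*
2. *If it supports LCE queries on binary strings under insertions and cut-and-paste, then $W=\Omega\big(n^{1/(t+1)^2}/(4^t\log n)\big)$.*

Thus $n^\epsilon$ cannot be replaced by $n^{o(1)}$, either in Theorem 1 or in Albert's theorem. By the second statement, the operations of Theorem 1 need time $\Omega((\log n/\log W)^{1/3})$ on $W\ge\log n$ processors. Our trade-off is therefore optimal up to the exponent $c$.

**Related Work.** We build on the string synchronizing sets of Kempa and Kociumaka [15] and on their approach to suffix arrays [16]. In particular, we take from [16] the decomposition of ranks by common prefix length, the use of range counting over contexts, the modular counting in periodic regions, and the idea of extending a known prefix of the desired suffix.

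Our symmetry breaking adapts ruling set algorithms from distributed computing [4, 23]. Locating substrings at concatenation points is related to string attractors [17]. We postpone sorting by the logarithmic method [7, 20], in the spirit of the delayed processing in [1, 10].

Charalampopoulos et al. [9] construct static suffix arrays in constantly many rounds of massively parallel computation. That model allows exact sorting and prefix sums in constantly many rounds, which ours does not.

Polynomial lower bounds for other forms of restricted adaptivity appear in [8, 18]. Our proof of Theorem 2 combines the epochs of Fredman and Saks [13] with an adaptation of the pointer jumping argument of Viola and Wigderson [24].

**Structure.** Section 2 explains the ideas, and Section 3 provides definitions and tools. Sections 4, 5 and 6 describe the data structure, queries and updates. Section 7 gives applications. The appendix contains the auxiliary algorithms and the proof of Theorem 2.

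## 2 Informal Description of the Algorithm

Think of $B$ as a small power of $n$.

**Synchronizing Sets Without Delay.** To compare long substrings, we mark positions, called anchors, according to their surroundings. The hierarchy in [1] has logarithmically many levels, and its upper levels lag behind the string. Ours has constantly many levels and is always current.

This requires thinning a set of positions by a factor of $B$ in constant time. We name the surroundings of each position and write the name in base $B$. For each of the constantly many digits, a position withdraws if a nearby position has a smaller digit. The survivors can be about $B$ times farther apart than intended, but this costs only work.

**Ranks.** An update creates or destroys occurrences only across constantly many cuts. At each scale, we record the substrings around these cuts as *tiles* with positive or negative signs. Tiles are never modified, and a rank becomes a sum of signed range counts over them.

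Old tiles have been sorted and summed in the background. Recent tiles are inspected directly. Although a tile produces many records, only constantly many of them contribute to any one count. A query therefore adds only polylogarithmically many numbers, which is possible in constant time.

**From Ranks to the Suffix Array.** Rank queries compare any stored substring with the unknown $r$-th suffix. We use such comparisons to extend a known prefix of this suffix by a factor of $B$. The copy that we find may belong to an old version of the string. This is harmless, because the length of a suffix determines its position.

## 3 Preliminaries

### 3.1 Model of Computation

We use a synchronous PRAM that allows concurrent reads, and concurrent writes of the same value. Words and addresses have $O(\log n)$ bits. Arithmetic, including multiplication, division and shifts, takes constant time. Everything kept between operations resides in shared memory. Work is time multiplied by the number of processors. We assume that $n$ is sufficiently large.

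Fix a power of two $B$ with $\log n\le B\le n$, and let $h=\lceil\log n/\log B\rceil$. A computation is *cheap* if it takes time $h^{O(1)}$ on $B^{O(1)}$ processors, with absolute constants in the exponents. A cheap procedure may call other cheap procedures $B^{O(1)}$ times in parallel and $h^{O(1)}$ times in sequence. All our calls are nested to an absolute constant depth.

We make every operation cheap, using space $nB^{O(1)}$. Theorem 1 follows by choosing $B$ to be a sufficiently small power of $n$, or of $W$. Arrays may contain void cells.

**Lemma 3.** *The following are cheap:*

1. *finding the minimum of $B^{O(1)}$ items, or voiding duplicates among them, given a cheap comparison;*
2. *finding the threshold of a cheap monotone predicate on an integer range of size $n^{O(1)}$;*
3. *adding an array of $\log^{O(1)}n$ integers with $O(\log n)$ bits each.*

The proof is in Appendix A.1. We call the second operation a *search*.

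### 3.2 Definitions

**Strings.** Indices start at $0$, and $X[i,j)=X[i]\cdots X[j-1]$. A position $x$ has *margin* $r$ in $X$ if $r\le x\le |X|-r$. In that case we write
$$X\langle x,r\rangle=X[x-r,x+r).$$
The shortest period of $X$ is $\operatorname{per}(X)$, the number of occurrences of $U$ in $X$ is $\operatorname{occ}(U,X)$, and $R^\infty=RRR\cdots$. We use a symbol $\#$ below all characters and a symbol $\top$ above all characters.

**Lemma 4.**

1. *Two strings of length $2\tau$ that differ exactly in their last character cannot both have a period at most $\tau$.*
2. *If $|X|\ge2\tau$ and $\operatorname{per}(X)>\tau$, then some substring of length $2\tau$ has no period at most $\tau$.*
3. *Let $\operatorname{per}(X)=p$, and let $Y$ be a substring with $|Y|\ge2p$. Then $\operatorname{per}(Y)=p$, and all occurrences of $Y$ in $X$ are congruent modulo $p$.*

*Proof.* By the theorem of Fine and Wilf [12], a string of length at least $p+q-\gcd(p,q)$ with periods $p$ and $q$ has period $\gcd(p,q)$.

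For (1), periods $p,q\le\tau$ would give the common prefix the period $\gcd(p,q)$. They would then predict the same last character.

For (2), suppose that the first $2\tau$ characters have a period $p\le\tau$. Apply (1) to the substring that ends at the first violation of $p$ and to its corrected version.

For (3), a period $q<p$ of $Y$ would make $\gcd(p,q)$ a period of $Y$, and hence of $X$. Two occurrences at distance $d$ make $\gcd(p,d)$ a period of $X$, so $p$ divides $d$. ∎

**Dynamic Suffix Array Problem.** Throughout, $T=S\#$, and ranks start at $0$.

- *Problem:* DynamicSuffixArray
- *Initialization:* Empty string $S$, maximum length $n$
- *Updates:*
  - Insert$(i,\sigma)$ and Delete$(i)$: Insert or delete one character.
  - Swap$(i,j,l)$: Replace $S$ by $S[0,i)\,S[j,l)\,S[i,j)\,S[l,|S|)$. This is cut-and-paste.
- *Queries:*
  - Sa$(r)$: Return the start of the nonempty suffix of $T$ with rank $r$.
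  - Isa$(i)$: Return the rank of $T[i,|T|)$.
  - Lcp$(i,j)$ and Lcs$(i,j)$: Return the length of the longest common extension of $i$ and $j$ to the right or to the left.

### 3.3 Auxiliary Problems

The algorithms for both auxiliary problems are given in Appendix A.

**Stored Strings.** The first problem keeps a growing collection of immutable strings of length at most $n+1$. A *fragment* is a substring of a stored string, represented by a pointer and two indices.

- *Problem:* StoredStrings
- *Updates:*
  - Letter$(\sigma)$: Store the string $\sigma$.
  - Concat$(X,Y)$: For nonempty fragments $X,Y$, store $XY$. Its position $|X|$ is its *seam*.
- *Queries:*
  - Char$(X,i)$: Return $X[i]$.
  - Origin$(X)$: For $|X|\ge2$, return an occurrence of $X$ in a stored string whose seam lies strictly inside that occurrence.

**Lemma 5.** *For sequences of $O(n)$ updates, all operations of StoredStrings are cheap.*

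**Range Logs.** A *record* has constantly many keys, constantly many $O(\log n)$-bit integer weights, and $O(1)$ additional words. Each key comes from a fixed total order with a cheap comparison.

A *box* consists of one interval per key. Each interval is given by a cheap test that says whether a record's key lies below, inside or above it. The test for the last key only has to work for records that lie inside all other intervals.

- *Problem:* RangeLog
- *Updates:* In each of $O(n)$ *stages*, append $O(1)$ *groups*. A group is an array of $B^{O(1)}$ records and is visible to queries immediately.
- *Queries:*
  - Find: Return a record in a given box, or report that there is none.
  - Sum: Return the total weights in a given box, provided that it contains only $O(1)$ records of each group.

**Lemma 6.** *RangeLog has a solution with cheap operations and size $nB^{O(1)}$.*

## 4 Data Structure

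Until the end of Section 6, we assume that there are only $O(n)$ updates. Each update is one stage of every range log.

| Component | Type | Content |
|---|---|---|
| $\mathcal S$ | StoredStrings | $T$, its earlier versions and intermediate strings |
| $\mathcal N^k$ | RangeLog | names at level $k$ |
| $\mathcal A^k(G)$ | array | $k$-anchors near the seam of a stored string $G$ |
| $\mathcal C$ | RangeLog | inserted and deleted characters |
| $\mathcal H^{L,w}$, $\mathcal R^{L,w}$ | RangeLog | handles and runs of tiles |

In every stored string, $\#$ occurs at most as the last character.

### 4.1 Anchors

Let
$$g=3h,\qquad \lambda=gB,\qquad \tau_k=\lambda^k .$$
The *$k$-context* of a position $x$ with margin $2\tau_{k+1}$ is $X\langle x,2\tau_{k+1}\rangle$. Contexts exist at only $O(h)$ levels.

The $k$-context of every $k$-candidate, as defined next, has a *name* in $[0,B^g)$. Two contexts of the same level have the same name exactly if they are equal. Names never change. The log $\mathcal N^k$ stores them, with the contexts as keys.

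**Definition 7.** *Let $X$ be a fragment. Its $0$-candidates are the positions with margin $2\tau_1$, and its $0$-anchors are the positions with margin $3\tau_1$.*

*For $k\ge1$, a $k$-candidate is a $(k-1)$-anchor whose $k$-context exists and has no period at most $\tau_k$. Let $A_0$ be the set of $k$-candidates. For $j=1,\dots,g$, let $A_j$ consist of those $x\in A_{j-1}$ for which no $x'\in A_{j-1}$ with $|x-x'|\le\tau_k$ has a name with a smaller $j$-th digit in base $B$. The $k$-anchors are the elements of $A_g$ with margin $3\tau_{k+1}$.*

**Lemma 8.** *For every fragment $X$ and level $k$, the following hold.*

1. Consistency: *Whether $x$ is a $k$-anchor, and its name, depend only on $X\langle x,3\tau_{k+1}\rangle$. Whether it is a $k$-candidate depends only on its $k$-context.*
2. Sparseness: *Distinct $k$-anchors have distance at least $\tau_k$.*
3. Density: *If $y$ has margin $4\tau_{k+1}$ and $\operatorname{per}(X\langle y,\tau_k\rangle)>\tau_k$, then there is a $k$-anchor within distance $\tau_{k+1}$ of $y$.*

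*Proof.* All claims are immediate for $k=0$. We proceed by induction.

Since $3\tau_k\le2\tau_{k+1}$, being a $k$-candidate depends only on the $k$-context. Membership in $A_g$ depends only on the candidates within distance $g\tau_k\le\tau_{k+1}$ and their names. This proves consistency.

Two elements of $A_g$ at distance $0<d\le\tau_k$ agree in every digit, as otherwise one would have been removed. Their contexts are then equal and have period $d$, which is excluded. This proves sparseness.

For density, Lemma 4(2) gives a substring $X\langle y',\tau_{k-1}\rangle$ of $X\langle y,\tau_k\rangle$ with no period at most $\tau_{k-1}$. By induction, there is a $(k-1)$-anchor within distance $\tau_k$ of $y'$, and thus within distance $2\tau_k$ of $y$. Its $k$-context exists and contains $X\langle y,\tau_k\rangle$, so it is a $k$-candidate.

An element of $A_{j-1}\setminus A_j$ has an element of $A_{j-1}$ with a smaller $j$-th digit within distance $\tau_k$. At most $B-1$ such moves lead into $A_j$. Hence some element of $A_g$ has distance at most
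$$2\tau_k+g(B-1)\tau_k\le\tau_{k+1}$$
from $y$. It has margin $3\tau_{k+1}$ and is therefore an anchor. ∎

Let $G$ be a string produced by Concat. Its *$k$-zone* is the part of $G$ within distance $7\tau_{k+1}$ of the seam. The table $\mathcal A^k(G)$ lists the $k$-anchors of this zone with their names. An anchor at offset $x$ occupies cell $\lfloor x/\tau_k\rfloor$. By sparseness, $O(\lambda)$ cells suffice without collisions.

### 4.2 Roots, Runs and Handles

**Roots.** Anchors let us choose a canonical rotation of a period.

**Lemma 9.** *Let $X$ be a fragment with $p=\operatorname{per}(X)\le|X|/3$ and $6\tau_{k+1}\le p<6\tau_{k+2}$. Then $X$ has a $k$-anchor $x$ in $I=[3\tau_{k+1},3\tau_{k+1}+p)$, and $x+p$ is also a $k$-anchor.*

*Proof.* By Lemma 4(2), some $X\langle y,\tau_k\rangle$ has no period at most $\tau_k$. Shifting $y$ by a multiple of $p$ into $[4\tau_{k+1},4\tau_{k+1}+p)$ gives it margin $4\tau_{k+1}$. Density now yields an anchor. All positions in $I$ and $I+p$ have margin $3\tau_{k+1}$. By consistency, those congruent to this anchor modulo $p$ are anchors too. ∎

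The *root* of such an $X$ is the smallest string $X[x,x+p)$ over the $k$-anchors $x\in I$. If $p\le|X|/3$ and $p<6\tau_1$, we minimize over all $x<p$ instead.

By consistency, the root depends only on the set of rotations of $X[0,p)$. With $R$ as its root, $X$ has a unique representation
$$X=R^\infty[u,v),\qquad 0\le u<p .$$

**Runs.** Let $L$ be a power of two. An *$L$-run* of $Z$ is a fragment of $Z$ with length at least $L$ and shortest period $p\le L/4$ that cannot be extended within $Z$ while keeping period $p$.

By Lemma 4(3), every fragment of $Z$ with length at least $L$ and a period at most $L/4$ lies in exactly one $L$-run. The fragment and the run have the same root.

**Handles.** If $L<16\tau_1$, every position of $Z$ is an *$L$-handle*. Otherwise, choose $k$ with $16\tau_{k+1}\le L<16\tau_{k+2}$. The $L$-handles are then the $k$-anchors of $Z$ and the endpoints $x,x'$ of all its $(L/2)$-runs $Z[x,x')$.

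**Lemma 10.** *Let $Q$ be a fragment of length $L$ with $\operatorname{per}(Q)>L/4$. There is an offset $a\in[0,L)$ such that, whenever $Q$ occurs at position $j$ of a fragment $Z$, the position $j+a$ is an $L$-handle of $Z$.*

*Proof.* If $L<16\tau_1$, take $a=0$. If $Q$ has a $k$-anchor, take that anchor and use consistency.

Otherwise, density and Lemma 4(2) show that $Q[L/4,3L/4)$ has a period at most $\tau_k\le L/8$. It therefore lies in an $(L/2)$-run of $Q$. This run is not all of $Q$, so it has an endpoint $a$ with $0<a<L$. The period breaks at this endpoint in every occurrence of $Q$. ∎

### 4.3 Tiles

For every power of two $w\le B(n+1)$, the algorithm has a list of *tiles of width $w$*. A tile is a fragment $Z$ with $|Z|\le2w$ and a sign $\operatorname{sgn}(Z)\in\{-1,1\}$. The invariant is
$$\operatorname{occ}(U,T)=\sum_{Z\text{ of width }w}\operatorname{sgn}(Z)\operatorname{occ}(U,Z)\qquad\text{for all strings }U\text{ with }1\le|U|\le w. \tag{1}$$
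In particular, every substring of $T$ of length at most $w$ occurs in some tile of width $w$.

The *tail* of a position $x$ in a tile $Z$ is the string $Z[x,|Z|)\top$. For every power of two $L\le n+1$ and each $w\in\{2L,BL\}$, every tile $Z$ of width $w$ contributes one group to each of two logs.

- The log $\mathcal H^{L,w}$ has one record for every $L$-handle $x$. Its keys are the reverse of $Z[0,x)$ and the tail of $x$. Its weight is $\operatorname{sgn}(Z)$.
- The log $\mathcal R^{L,w}$ has one record for every $L$-run $Z[x',x)=R^\infty[u,v)$. Let $p=|R|$. The run *falls* if $x<|Z|$ and $Z[x]<Z[x-p]$. The keys are
$$R,\quad\text{whether the run falls},\quad u,\quad v,\quad v-u,\quad v\bmod p,\quad\text{the tail of }x.$$
The weights are $\operatorname{sgn}(Z)$ and $\operatorname{sgn}(Z)\lfloor v/p\rfloor$.

Each record also stores $Z$ and $x$. String keys are represented by fragments.

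Finally, $\mathcal C$ has a record of weight $1$ for $\#$ and for every inserted character, and a record of weight $-1$ for every deleted character. Its key is that character, represented as a fragment.

## 5 Queries

We first compare fragments, then count occurrences and compute ranks, and finally answer suffix array queries.

### 5.1 LCE Queries and Periods

**Lemma 11.** *Given the tables of level $k$, it is cheap to list the named $k$-anchors of a fragment $X$ in an interval of length $\lambda^{O(1)}\tau_k$.*

*Proof.* Treat subintervals of length $\tau_k$ in parallel. Extend each by $3\tau_{k+1}$ on both sides, stopping at the ends of $X$, and call the resulting fragment $X'$. If $|X'|<6\tau_{k+1}$, the subinterval has no anchor.

Otherwise, $|X'|\le7\tau_{k+1}$ implies that Origin$(X')$ lies inside a $k$-zone. Read the anchors of that zone which correspond to the subinterval, and keep those with margin $3\tau_{k+1}$ in $X'$. By consistency, these are exactly the desired anchors. ∎

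**Lemma 12.** *For fragments of length at most $m$, the following are cheap and use only tables of levels $k$ with $10\tau_{k+1}\le m$:*

1. *computing longest common prefixes and suffixes, and comparing fragments or their reverses lexicographically;*
2. *computing $\operatorname{per}(X)$ or reporting that it exceeds $|X|/3$.*

*Proof.* By searching, (1) reduces to testing whether two fragments $X,Y$ of the same length $m$ are equal. Compare their first and last $5\tau_1$ characters directly. In addition, for every $k$ with $10\tau_{k+1}\le m$, compare the positions and names of their $k$-anchors within distance $6\tau_{k+2}$ of either end. Equal fragments pass all tests.

Suppose that the first mismatch is at index $z$, and let $\delta=\min(z,m-z)$. If $\delta<5\tau_1$, the direct comparison detects it. Otherwise, choose $k$ with
$$5\tau_{k+1}\le\delta<5\tau_{k+2}.$$
This level is tested, and $y=z+1-\tau_k$ has margin $4\tau_{k+1}$. The strings $X\langle y,\tau_k\rangle$ and $Y\langle y,\tau_k\rangle$ differ exactly in their last character. By Lemma 4(1) and density, one of $X,Y$ has a $k$-anchor $x$ with $|x-y|\le\tau_{k+1}$.

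Then $|x-z|<2\tau_{k+1}$. So $x$ lies within distance $6\tau_{k+2}$ of an end, and its context contains the mismatch. The other fragment has no anchor with the same position and name, and the test fails.

For (2), try every integer below $6\tau_1$. For every $k$ with $18\tau_{k+1}\le|X|$, also try every distance between two $k$-anchors below position $18\tau_{k+2}$. These are $B^{O(1)}$ values, and one equality test checks whether a value is a period. If $\operatorname{per}(X)\le|X|/3$, it is among them by Lemma 9. ∎

This answers Lcp and Lcs. It also shows that all keys in our logs can be compared cheaply. The comparisons read only stored strings and anchor tables, so they never call a range log.

**Lemma 13.** *It is cheap to compute a root with its representation, to compute the offset of Lemma 10, and to list the $L$-runs and $L$-handles of a fragment $Z$ with $|Z|\le2BL$. There are at most $4|Z|/L$ such runs and $B^{O(1)}$ such handles.*

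*Proof.* A root is the minimum of $O(\lambda^2)$ fragments, which Lemma 11 provides.

There are no $L$-runs for $L<4$. Otherwise, consider the substrings of length $3L/4$ that start at multiples of $L/4$. Every $L$-run contains one of them, and both have the same shortest period by Lemma 4(3). Compute these periods, extend them in both directions with Lemma 12, and discard short results and duplicates.

Handles are obtained by listing anchors and runs. The choices in the proof of Lemma 10 use the same operations. ∎

### 5.2 Inverse Suffix Array Queries

For a nonempty fragment $P$, let $\operatorname{less}(P)$ be the number of nonempty suffixes of $T$ that are smaller than $P$. The fragment need not occur in the current string.

**Lemma 14.** *Computing $\operatorname{less}(P)$ and $\operatorname{occ}(P,T)$ is cheap.*

*Proof.* Since $\#$ occurs in $P$ at most as the last character, no nonempty suffix of $T$ is a proper prefix of $P$. Hence
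$$\operatorname{less}(P)=\sum_{z<|P|}\ \sum_{\sigma<P[z]}\operatorname{occ}\big(P[0,z)\sigma,\,T\big).$$
A Sum query to $\mathcal C$ gives the term $z=0$. It also gives $\operatorname{occ}(P,T)$ if $|P|=1$.

Divide the other terms into ranges $L\le z<2L$, where $L$ is a power of two. We evaluate these ranges in parallel and add the results with Lemma 3. For one range, we may truncate $P$ so that $L<|P|\le2L$. Let $Q=P[0,L)$.

Apply (1) with $w=2L$. The contribution of this range is the signed number of occurrences of $Q$, at a position $j$ of a tile $Z$, that satisfy
$$Z[j,|Z|)\top<P.$$
Call these occurrences *low*. Likewise, $\operatorname{occ}(P,T)$ is the signed number of occurrences of $Q$ in tiles that extend to $P$. We compute both numbers.

**Case 1: $\operatorname{per}(Q)>L/4$.** Let $a$ be the offset from Lemma 10. The occurrences of $Q$ correspond bijectively to the records of $\mathcal H^{L,2L}$ whose first key starts with the reverse of $Q[0,a)$ and whose tail starts with $Q[a,L)$.

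Such an occurrence is low if its tail is smaller than $P[a,|P|)$. It extends to $P$ if its tail starts with $P[a,|P|)$. Both sets are boxes.

Occurrences of $Q$ are more than $L/4$ apart, and tiles have length at most $4L$. Each box therefore contains $O(1)$ records per group, and Sum applies.

**Case 2: $p=\operatorname{per}(Q)\le L/4$.** Write $Q=R^\infty[a,a+L)$, where $R$ is the root and $0\le a<p$. Every group of $\mathcal R^{L,2L}$ has $O(1)$ records, so Sum applies to every box.

The *reach* of an occurrence of $Q$ is the distance from its start to the right end of its $L$-run. For $z\ge L$, let $N(z)$ be the signed number of occurrences with reach at least $z$. Let $N^\downarrow(z)$ count only those in falling runs.

Only runs $R^\infty[u,v)$ with $v-u\ge z$ contribute to $N(z)$. By Lemma 4(3), the contribution of such a run is the number of integers in $[u,v-z]$ that are congruent to $a$ modulo $p$. This number is
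$$\Big\lfloor\frac vp\Big\rfloor-\Big\lfloor\frac{a+z}p\Big\rfloor-\mathbf 1\big[v\bmod p<(a+z)\bmod p\big]+\mathbf 1[u\le a].$$
Thus constantly many Sum queries yield $N(z)$ and $N^\downarrow(z)$.

Similarly, the occurrences with reach exactly $z$ correspond bijectively to the runs that satisfy
$$\text{root}=R,\qquad v-u\ge z,\qquad v\equiv a+z\pmod p. \tag{2}$$

Let $y\ge L$ be the length of the longest prefix of $P$ with period $p$, computed by Lemma 12. An occurrence with reach below $y$ does not extend to $P$, and it is low exactly if its run falls. These occurrences contribute $N^\downarrow(L)-N^\downarrow(y)$ to the low count.

If $y=|P|$, all remaining occurrences extend to $P$ and are not low. Their signed number is $N(y)$.

If $y<|P|$, there are two remaining kinds.

- Occurrences with reach above $y$ do not extend to $P$. If $P[y-p]<P[y]$, they are all low and contribute $N(y+1)$. Otherwise none is low.
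- Occurrences with reach exactly $y$ are given by (2) with $z=y$. They are low if the tail is smaller than $P[y,|P|)$, and they extend to $P$ if it starts with $P[y,|P|)$. Each count is one Sum query. ∎

The answer to Isa$(i)$ is $\operatorname{less}(T[i,|T|))$.

### 5.3 Suffix Array Queries

**Lemma 15.** *The query* Sa$(r)$ *is cheap.*

*Proof.* Let $V$ be the suffix of rank $r$. A nonempty fragment $C$ is a prefix of $V$ exactly if
$$\operatorname{less}(C)\le r<\operatorname{less}(C)+\operatorname{occ}(C,T).$$
Otherwise $C$ and $V$ have a mismatch, and the violated inequality tells which is smaller. By Lemma 14, we can therefore compare any fragment with $V$ cheaply.

A Find query to $\mathcal C$ with this comparison as its test gives $V[0]$. For $L=1,B,B^2,\dots$, we maintain a fragment $Q$ equal to $V[0,\min(L,|V|))$. Once $Q$ ends with $\#$, we return $|T|-|Q|$. This happens after $O(h)$ rounds.

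In any other round, $|Q|=L$, and we must find a fragment equal to
$$V'=V[0,\min(BL,|V|)).$$
By (1), $V'$ occurs in a tile of width $BL$. Unless we find $V'$ directly, we determine a length $y<|V'|$ and constraints on all keys except the tail, with two properties:

- Every record $(Z,x)$ that meets the constraints has $Z[x-y,x)=V[0,y)$.
- Some such record has a tail that starts with $V'[y,|V'|)$.

If $\operatorname{per}(Q)>L/4$, let $y$ be the offset from Lemma 10. Use the records of $\mathcal H^{L,BL}$ whose first key starts with the reverse of $Q[0,y)$.

Otherwise write $Q=R^\infty[a,a+L)$ with $p=|R|$. Search for the largest $y\in[L,BL]$ such that $R^\infty[a,a+y)$ is a prefix of $V$. To test a length $z$, use Find to look for a run in $\mathcal R^{L,BL}$ with root $R$ and
$$u\le a,\ v\ge a+z\qquad\text{or}\qquad u>a,\ v\ge a+p+z .$$
If there is none, then $R^\infty[a,a+z)$ occurs in no tile, and hence not in $T$. If there is one, it provides this string as a fragment, which we compare with $V$.

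If $y=BL$, we have found $V'$. Otherwise $y<|V'|$, since $R$ does not contain $\#$. Every occurrence of $V'$ then begins with an occurrence of $Q$ of reach exactly $y$. So the constraints (2) with $z=y$, applied to $\mathcal R^{L,BL}$, have both properties.

It remains to call Find with the interval of tails that start with $V'[y,|V'|)$. We do not know this string, but we can implement the test. Given a record that meets the other constraints, let $C$ be $Z[x-y,|Z|)$, truncated to at most $BL$ characters.

- If $C$ and $V$ have a mismatch, its direction tells whether the tail is below or above the interval.
- If $C$ is a prefix of $V$ that has length $BL$ or ends with $\#$, then $C=V'$ and the tail is inside.
- Otherwise $C$ is a proper prefix of $V'$. The tail continues with $\top$ and is above the interval.

The record returned by Find provides $V'$. ∎

## 6 Updates

An update first builds the new string, then appends tiles, and finally closes the current stage of every log.

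**Maintaining Anchors.** Every update cuts $T$ into at most four nonempty pieces. It then reorders them, adds one character, or removes a piece that consists of one character. The piece containing $\#$ stays last. Thus constantly many calls to Letter and Concat produce the new string.

**Lemma 16.** *After a call to Concat, it is cheap to assign all required names and to compute the tables of the new string $G$.*

*Proof.* Process the $O(h)$ levels in increasing order. When level $k$ begins, the names and tables of all lower levels are complete, including those of $G$. A $k$-context has length $4\tau_{k+1}$, so Lemma 12 can process it using only these lower levels.

First list the $k$-candidates of the $k$-zone. For $k=0$ this is immediate. For $k\ge1$, list the $O(\lambda^2)$ anchors of level $k-1$ with Lemma 11, and test the periods of their $k$-contexts.

Next, look up all candidate contexts in $\mathcal N^k$ in parallel. Among equal contexts that are not found, select the leftmost. If this is the $s$-th concatenation and the selected position in $G$ is $x$, assign the name $s(n+2)+x$. This name is unused at level $k$. Since $s=O(n)$, it is smaller than $n^3\le B^g$. Append the new names to $\mathcal N^k$ as one group.

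Every candidate of $G$ now has a name. Indeed, a context with the seam strictly inside lies within the zone. Every other candidate context occurs in an older string, where it belongs to a candidate by consistency.

Finally, perform the $g$ rounds of Definition 7 on the zone, comparing all pairs of candidates in each round. Store the resulting anchors in $\mathcal A^k(G)$. ∎

**Maintaining Tiles.** Occurrence counts change only at the cuts.

**Lemma 17.** *After an update, invariant (1) can be restored by appending $O(1)$ tiles of each width. Updating the logs is cheap.*

*Proof.* For strings $X,Y$, let $X'$ consist of the last $\min(w,|X|)$ characters of $X$, and $Y'$ of the first $\min(w,|Y|)$ characters of $Y$. For $1\le|U|\le w$,
$$\operatorname{occ}(U,XY)-\operatorname{occ}(U,X)-\operatorname{occ}(U,Y)=\operatorname{occ}(U,X'Y')-\operatorname{occ}(U,X')-\operatorname{occ}(U,Y'),$$
because both sides count the occurrences that cross the boundary.

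During an update, we maintain (1) with its left side summed over all current pieces. A concatenation appends $X'Y'$ with positive sign and $X',Y'$ with negative sign. A cut appends the same tiles with opposite signs. An inserted or deleted character is itself a tile, with positive or negative sign respectively, and also produces a record in $\mathcal C$.

All these tiles are fragments of stored strings. Lemma 13 computes their records, in parallel for the $O(\log n)$ pairs $(L,w)$. ∎

**Proof of Theorem 1.** The initialization stores $\#$, makes it a positive tile of every width, and appends its records. By Lemmas 12 and 14–17, all operations are cheap for $O(n)$ updates. The space is $nB^{O(1)}$.

To allow arbitrarily many updates, divide them into phases of length $n$. During a phase, one copy of the data structure serves all operations while a fresh copy is built. The fresh copy first receives, as insertions, the string from the start of the phase, which the active copy still stores. It then receives the updates of the phase.

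The fresh copy processes up to two of these operations per update, so it has caught up when the phase ends. It then becomes the active copy. Each copy handles at most $3n$ updates. The memory of a retired copy can be reused directly, because every array is initialized by the computation that creates it. ∎

## 7 Applications

Throughout this section, $\epsilon>0$ is fixed and the alphabet is as in Theorem 1.

### 7.1 Text Indexing and Suffix Trees

We represent a node of the suffix tree of $T$ by the interval of ranks of its leaves.

**Corollary 18.** *Under the updates of Theorem 1, the following queries take constant time and $O(n^\epsilon)$ work:*

1. *reading an entry of the LCP array or the Burrows–Wheeler transform;*
2. *counting the occurrences of a substring specified by its endpoints;*
3. *computing string depths, lowest common ancestors, parents, children by character, suffix links and weighted ancestors in the suffix tree;*
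4. *internal pattern matching: given substrings $P,Z$ with $|Z|\le2|P|$, listing the occurrences of $P$ in $Z$ as $O(1)$ arithmetic progressions.*

*For an explicitly given pattern of length $m$, its suffix array interval, and hence its number of occurrences, can be computed in constant time with $O(mn^\epsilon)$ work.*

*Proof.* Statement 1 uses constantly many Sa, Lcp and Char queries. Statement 2 is part of Lemma 14.

For statement 3, the label of a node is the longest common prefix of its first and last suffix. Conversely, Lemma 14 gives the interval of any substring. This handles depths, lowest common ancestors, suffix links and weighted ancestors. The depth of a parent is the larger of the LCP array values at the two boundaries of the interval. A child is found by searching the interval for the character that follows the label.

For statement 4, choose a power of two $L$ with $L\le|P|<2L$, and let $Q=P[0,L)$. If $\operatorname{per}(Q)>L/4$, align the offset of Lemma 10 with every $L$-handle of $Z$ and test for equality. Only $O(1)$ tests succeed.

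Otherwise, inspect the $O(1)$ $L$-runs of $Z$ that have the root of $Q$, and define $y$ as in Lemma 14. If $y=|P|$, the occurrences with reach at least $y$ form one progression per run. If $y<|P|$, each run has at most one occurrence with reach $y$, which we test.

For an explicit pattern, search the suffix array. One comparison reads at most $m$ characters in parallel and finds the first mismatch. The first marked cell in an array of length $m$ can be found in constant time on $O(m)$ processors [11]. ∎

### 7.2 Persistent Strings

Lemmas 12 and 16 use neither tiles nor the sentinel. They therefore give a constant-time counterpart of the persistent dynamic strings of Gawrychowski et al. [14], in which substrings may also be copied.

**Corollary 19.** *Consider a collection of strings of length at most $n$, built by $O(n)$ operations that create a character or concatenate two substrings of existing strings. Each operation, and each LCE query between any two strings of the collection, takes deterministic constant time and $O(n^\epsilon)$ work.*

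## 8 Conclusion

Suffix array access can be maintained in parallel constant time with $O(n^\epsilon)$ work, and deterministic algorithms cannot do so with work $n^{o(1)}$. The algorithm rests on a synchronizing hierarchy of constant depth and on a signed history in which every recent tile contributes only constantly many terms to a count.

Two quantitative questions remain. We have not determined the best exponent $c$ in the trade-off between time and processors. We also do not know whether space $n\log^{O(1)}n$ suffices for constant-time suffix array queries.

## A Auxiliary Problems

### A.1 Static Algorithms: Proof of Lemma 3

For minima and duplicates, compare all pairs and break ties by index. For a search, evaluate the predicate at $B$ evenly spaced points and continue in the remaining subrange. This takes $O(h)$ rounds.

For sums, treat positive and negative numbers separately. Let $b=\lceil\sqrt{\log B}\rceil$. A summation tree of arity $b$ has depth $O(\log\log n/\log\log B)=O(h)$, so it suffices to add $b$ numbers.

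Cut these numbers into columns of $b$ bits. Each of the $b$ partial sums in a column has at most $2b$ bits. Try all $2^{2b^2}=B^{O(1)}$ sequences of partial sums in parallel and keep the consistent one.

When shifted into place, the sums of the even columns do not overlap, and neither do those of the odd columns. In each family, pack $b$ consecutive sums into one word, again by testing all $2^{2b^2}$ possibilities. This leaves $O(h)$ words, which one processor shifts and adds. ∎

### A.2 Stored Strings: Proof of Lemma 5

Represent each string by a $(B,2B)$-tree of height $O(h)$ with the characters at its leaves. An inner node stores an array of children and the prefix sums of their lengths. Each leaf has a *stamp*, initially $0$. Each node also stores the largest stamp below it and the offset of that stamp.

The standard split and join algorithms use $h^{O(1)}$ node operations. We create new nodes instead of overwriting old ones. Each new child array consists of constantly many pieces, each a single node or a part of an existing array. Its prefix sums are obtained by adding one offset per piece, and its largest stamp is found with Lemma 3. Hence splits, joins and Char are cheap.

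The $s$-th call to Concat extracts $X$ and $Y$, gives the first character of $Y$ the stamp $s$, and joins the trees. Call the result $G_s$.

For Origin$(X)$, cover all characters of $X$ except the first by $O(hB)$ nodes, and find their largest stamp $s$. Return the occurrence in $G_s$ that aligns this character with the first character after the seam.

Correctness follows by induction on the creation time of the string containing $X$. If its seam lies strictly inside $X$, that seam provides the unique largest stamp. Otherwise, $X$ is a copy of an older fragment with the same stamps, except possibly at its first character. ∎

### A.3 Range Logs: Proof of Lemma 6

**Data Structure.** A *block* of size $2^j$ consists of the stages $(i-1)2^j+1,\dots,i2^j$ for some $i\ge1$. For each block, we build the following static range tree.

Let $d$ be the number of keys. Sort the records by each key, breaking ties by index, and record their ranks. A *cell* is a product of dyadic rank intervals for the first $d-1$ keys. Make one copy of each record for each of the $O(\log^{d-1}n)$ cells that contain it. Sort the copies by cell and then by the rank of the last key. Finally, compute prefix sums of the weights.

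Batcher's network sorts $m$ items with $O(\log^2m)$ layers of comparisons [5]. Since $h=O(\log n)$, the construction takes $\log^{O(1)}n$ time on $2^jB^{O(1)}$ processors.

**Updates.** New groups are stored unsorted. When a block is complete, we start to simulate its construction on $B^{O(1)}$ processors. Each simulated step performs all its reads before its writes. The simulation needs at most $D2^j$ steps for some $D=\log^{O(1)}n$. At the end of every stage, we advance each unfinished simulation by one step.

At most $D+1$ blocks of each size are unfinished at any time. Their indices and reserved memory areas follow from the stage number. Since $B\ge\log n$, a stage is cheap and the total space is $nB^{O(1)}$.

**Queries.** After $e$ complete stages, let
$$c_j=2^j\max\{0,\lfloor e/2^j\rfloor-D\}.$$
All blocks of size $2^j$ that end by stage $c_j$ are finished. Moreover, $0\le c_j-c_{j+1}\le(D+1)2^j$. Cover the stages in $(c_{j+1},c_j]$ by blocks of size $2^j$. This partitions the first $c_0$ stages into $O(D\log n)$ finished blocks and leaves $O(D)$ recent groups.

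In each of these blocks, searches convert the first $d-1$ intervals of the box into rank intervals. Their product splits into $O(\log^{d-1}n)$ cells, which can be computed independently from the endpoints. For every cell in parallel, search for its subarray, and then search within that subarray using the last test. This applies the last test only to records that satisfy all other constraints. We obtain a matching record, if there is one, and the total weights as differences of prefix sums.

In the recent groups, test every record directly, again using the last test only if the others succeed. This completes Find.

For Sum, each recent group has $O(1)$ matching records, which we extract by repeated minimum computations. Only $\log^{O(1)}n$ numbers remain to be added, and Lemma 3 applies. ∎

## B Proof of Theorem 2

### B.1 A Tree Problem

Fix integers $a_1,\dots,a_t\ge1$, $b_0,\dots,b_{t-1}\ge2$ and $u_0,\dots,u_{t-1}\ge1$. Consider a tree of depth $t$ in which each node of depth $i<t$ has one child for every pair $(q,y)\in[0,a_{i+1})\times[0,b_i)$. Let $m_i$ be the number of nodes of depth $i$, so that $m_{i+1}=a_{i+1}b_im_i$.

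For $i<t$, a labeling $F_i$ assigns an element of $[0,b_i)$ to each node of depth $i$. The labeling $F_t$ assigns a bit to each leaf. A query $(q_1,\dots,q_t)$ starts at the root and moves from a node $v$ of depth $i$ to its child $(q_{i+1},F_i(v))$. It asks for the bit at the leaf that it reaches.

The labelings are supplied in *epochs* $t,t-1,\dots,0$, in this order. The updates of epoch $i$ depend only on $F_i,\dots,F_t$. For $i<t$, there are at most $u_im_i$ of them.

Suppose that an algorithm solves this problem with work $W$ per operation and $t$ steps per query. Let $M_i$ be the memory after epoch $i$, and let $C_i$ be the list of writes in that epoch. Both depend only on $F_i,\dots,F_t$.

The *$i$-view* of a query consists of the cells read in its first $i$ steps and their contents before the query. The query and its $i$-view determine the addresses read in step $i+1$. The query and its $t$-view determine the answer.

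Choose an integer $K=O(W\log n)$ such that $K$ bits describe the writes of one update, and also the contents read in one query step. Let $J=6\cdot4^tK$.

**Lemma 20.** *No such algorithm exists if, for all $i<t$,*
$$a_{i+1}\ge Ju_i\qquad\text{and}\qquad b_i\ge J\,a_{i+2}\cdots a_t .$$

*Proof.* For $i=0,\dots,t$, we construct a set $\mathcal P_i$ of at most $b_0\cdots b_{i-1}$ choices of $(F_0,\dots,F_{i-1})$, and a set $\mathcal E_i$ of choices of $(F_i,\dots,F_t)$. Let $N_i$ be the set of depth-$i$ nodes reached by some query under some choice in $\mathcal P_i$. We maintain three properties.

1. For each choice in $\mathcal P_i$, the lists $C_0,\dots,C_{i-1}$ and the $i$-view of every query are constant on $\mathcal E_i$.
2. $|N_i|\ge4^{-i}m_i$.
3. $\mathcal E_i$ has density at least $2^{-|N_i|/2}$ among all choices of $(F_i,\dots,F_t)$.

For $i=0$, let $\mathcal P_0$ contain the empty choice and let $\mathcal E_0$ contain all labelings.

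For the induction step, write $b=b_i$ and $\nu=|N_i|$. Draw independent uniform labelings $F_i^1,\dots,F_i^b$. Let $\mathcal E'$ be the set of choices of $(F_{i+1},\dots,F_t)$ that belong to $\mathcal E_i$ when combined with any one of them. By convexity, the expected density of $\mathcal E'$ is at least $2^{-b\nu/2}$.

Call the sample *spread* if there are at least $b\nu/4$ distinct pairs $(v,F_i^s(v))$ with $v\in N_i$ and $1\le s\le b$. Fix a set $Y\subseteq N_i\times[0,b)$ of size at most $b\nu/4$, and let $Y_v$ be its part with first coordinate $v$. By the inequality of arithmetic and geometric means, all sampled pairs lie in $Y$ with probability
$$\prod_{v\in N_i}\big(|Y_v|/b\big)^b\le4^{-b\nu}.$$
There are at most $2^{b\nu}$ sets $Y$. So the sample fails to be spread with probability at most $2^{-b\nu}$. We can therefore fix a spread sample for which $\mathcal E'$ has density at least
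$$2^{-b\nu/2}-2^{-b\nu}\ge2^{-b\nu}\ge2^{-bm_i}.$$

Let $\mathcal P_{i+1}=\mathcal P_i\times\{F_i^1,\dots,F_i^b\}$. Since $q_{i+1}$ is arbitrary, $|N_{i+1}|\ge a_{i+1}b\nu/4$. This gives property 2.

By property 1, the addresses read in step $i+1$ depend only on the query and the choice in $\mathcal P_i$. In particular, they do not depend on which $F_i^s$ is used. Partition $\mathcal E'$ according to

- the lists $C_i$ for all $b$ sampled labelings, which take $bu_im_iK$ bits, and
- the contents of $M_{i+1}$ at these addresses, for all queries and all choices in $\mathcal P_i$, which take at most $m_ia_{i+1}\cdots a_tK$ bits.

Let $\mathcal E_{i+1}$ be a largest class. The final memory is $M_{i+1}$ overwritten by $C_i,\dots,C_0$, so property 1 holds for $i+1$.

The density of $\mathcal E_{i+1}$ is at least $2^{-\Delta}$, where
$$\Delta=bm_i+bu_im_iK+m_ia_{i+1}\cdots a_tK\le\frac{3K}{J}\,m_{i+1}\le\frac{|N_{i+1}|}{2}.$$
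This gives property 3.

For $i=t$, property 1 and correctness fix the bits of all leaves in $N_t$ throughout $\mathcal E_t$. The density of $\mathcal E_t$ is then at most $2^{-|N_t|}$, contradicting property 3. ∎

### B.2 Reductions

Let $s_i$ be the number of leaves below a node of depth $i$. Thus $s_t=1$ and $s_i=a_{i+1}b_is_{i+1}$. Order the children $(q,y)$ by $qb_i+y$.

Epoch $t$ creates the list of all leaves with their bits. Epoch $i<t$ rotates the segment of every depth-$i$ node $v$ to the left by $F_i(v)s_{i+1}$ places. This moves its child $(q,F_i(v))$ to the place of the child $(q,0)$. After all epochs, the leaf reached by a query is at list position
$$\sum_{i<t}q_{i+1}b_is_{i+1},$$
which depends only on the query.

**Cut-and-Paste.** Store the bits as a string, followed by an additional $1$. One Lcp query against this last position reads a bit. A rotation is one Swap, so we take $u_i=1$, $a_{i+1}=J$ and $b_i=J^{t-i}$. The string has length $J^{t(t+3)/2}+1\le J^{(t+1)^2}$. Lemma 20 implies $n<J^{(t+1)^2}$, which proves statement 2.

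**Insertions and Deletions.** A rotation now costs at most $u_i=2b_is_{i+1}$ updates. Choose $b_i=Js_{i+1}$ and $a_{i+1}=Ju_i$ for $i=t-1,\dots,0$. These values satisfy the conditions of Lemma 20, because $s_{i+1}\ge a_{i+2}\cdots a_t$. They give $s_i=2J^3s_{i+1}^4$, and hence
$$2Js_i\le(2Js_{i+1})^4,\qquad 2Js_0\le(2J)^{4^t}.$$
The string has length $s_0+1\le2Js_0$. Thus $n<(2J)^{4^t}$, which proves statement 1 for LCE queries.

**Substitutions.** Use the same parameters, and suppose that $n\ge2Js_0$. Assign a block of $s_i$ consecutive characters to every node of depth $i$, with the blocks arranged in postorder. This uses $(t+1)s_0<n$ characters.

In epoch $t$, fill a string of length $n$ with the character $n$. For the leaf with number $\ell$ and bit $\beta$, write its character at position $2\ell+\beta$. The order of these distinct characters represents the list.

To move the first $d$ leaves of the segment of $v$ to its end, replace their characters, in order, by the first $d$ characters of the block of $v$. This takes at most $u_i$ substitutions.

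The sentinel has rank $0$, so the bit at list position $r$ is the parity of Sa$(r+1)$. This contradicts Lemma 20. Again $n<(2J)^{4^t}$, which completes the proof of Theorem 2. ∎
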